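# A short proof of the polynomial identification of ordered biRFSA languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latteux, Lemay, Roos and Terlutte proved that the canonical RFSA of an ordered biRFSA language can be identified from positive examples in polynomial time, with a characteristic sample of polynomial size. Most of their proof serves to separate the true states from the false ones that a sample may suggest. We give a shorter proof, based on a learner that keeps every state it computes. The construction applies to any language, and its result does not change when the language is replaced by a subset containing one prescribed word for each state and each transition. It is therefore enough to examine the construction on the target language itself. The proof uses only the definition of biRFSA languages and none of their structure theory.

## 1 Introduction

In the model of identification from positive examples, due to Gold [4], a learner has to recover a language from some of its words. We work with the following form of the model, which is the one used in [7].

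**Definition 1** *An algorithm $M$* identifies *a family $\mathcal L$ in the limit from positive data if each $L\in\mathcal L$ has a finite subset $S_L$, its* characteristic sample*, such that $M(S)$ represents $L$ for every finite set $S$ with $S_L\subseteq S\subseteq L$.*

The regular languages cannot be identified in this way [4], but the bideterministic languages can [1]. Residual finite state automata (RFSA) [3] extend deterministic automata, and biRFSA extend bideterministic automata in the same manner. The structure of biRFSA languages is studied in [8], and by means of lattices in [9].

Latteux, Lemay, Roos and Terlutte [7] found two identifiable subfamilies, the $k$-characteristic and the ordered biRFSA languages. Their main theorem [7, Proposition 28] says that the second one is identifiable with polynomial time and data. Their proof, the only one we know of, has three stages.

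- The states of the canonical RFSA are matched with certain couples of words. This rests on results of [8]: the canonical RFSA is itself a biRFSA, and its states have characteristic words.
- Candidate couples are read off the sample. Some of them may be false, and an induction shows that the true ones form the largest prefix-closed set of candidates [7, Lemma 27].
- A pruning algorithm computes this set. It is verified by a second induction, in the form of a loop invariant.

Each of these two inductions has to compare minima taken in the sample with minima taken in the states of the target.

Our learner generates couples instead of selecting them, and never rejects one. As a result, its behaviour on samples can be settled without any hypothesis on the target: we only need that the least element of a set is also least in every subset containing it (Lemma 10). This replaces both arguments about false candidates. The hypothesis is then used in an argument where no sample occurs (Lemma 11). The first stage shrinks to a direct consequence of primality (Lemma 5). These three lemmas give the main theorem, Proposition 12.

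Several ingredients come from earlier work. Naming states by couples of least words, the form of the characteristic sample and the prefix-closure argument in Lemma 11 are taken from [7]. The content of Lemma 5 is known from [7,8]. We prove everything we use from these two papers. Exploring states by one-letter extensions is familiar from Angluin's algorithm [2], and the idea of turning the record of one run of a learner into a sample appears in the work of Goldman and Mathias [5].

For completeness, Section 5 derives from Lemma 5 the other identification result of [7]. That section is not needed for the main theorem.

## 2 Preliminaries

We fix a finite ordered alphabet $\Sigma$; the symbol $x$ always denotes a letter. The *right residuals* of a language $L$ are the sets $u^{-1}L=\{v\mid uv\in L\}$, and its *left residuals* are the sets $Lv^{-1}=\{u\mid uv\in L\}$. A regular language has finitely many of each.

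Automata are non deterministic and may have several initial states. For a state $q$, let $\mathsf{Pre}_q$ be the set of words leading from an initial state to $q$, and $\mathsf{Post}_q$ the set of words leading from $q$ to a final state. If the automaton recognizes $L$, then $\mathsf{Pre}_q\,\mathsf{Post}_q\subseteq L$, and $u^{-1}L$ is the union of the sets $\mathsf{Post}_q$ such that $u\in\mathsf{Pre}_q$.

The order $<$ compares words by length, and words of equal length lexicographically. The order $<^R$ compares their reverses in the same way. Both are well-orders with least element $\varepsilon$, and

$$u<u'\iff ux<u'x,\qquad\qquad v<^Rv'\iff xv<^Rxv'.$$

We write $\min$ and $\min^R$ for the corresponding minima.

## 3 RFSA and biRFSA languages

**Definition 2** *A finite automaton recognizing $L$ is an* RFSA *if every $\mathsf{Post}_q$ is a right residual of $L$. It is a* biRFSA *if, in addition, every $\mathsf{Pre}_q$ is a left residual of $L$. A* biRFSA language *is a language recognized by some biRFSA.*

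A right residual of $L$ is *prime* if it is not empty and is not a union of other right residuals of $L$. We call such a residual a *prime of $L$*. When $L$ is regular, induction on inclusion shows that every right residual is the union of the primes it contains.

**Definition 3** *The* canonical RFSA *of a regular language $L$ has the primes of $L$ as states. A prime $P$ is initial if $P\subseteq L$ and final if $\varepsilon\in P$. There is a transition $(P,x,P')$ if $xP'\subseteq P$.*

This automaton was introduced in [3], where it is shown to recognize $L$.

## 4 Representative couples

**Definition 4** *A couple of words $[u,v]$ is* characteristic *for $L$ if $uv\in L$ and $(Lv^{-1})(u^{-1}L)\subseteq L$. It is* representative *if, moreover, $u$ is the $<$-least word with right residual $u^{-1}L$, and $v$ is the $<^R$-least word with left residual $Lv^{-1}$.*

We only need to attach one such couple to each prime. Any biRFSA for $L$, canonical or not, provides one.

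**Lemma 5** *Let $L$ be a biRFSA language. For each prime $P$ there is a representative couple $[u_P,v_P]$ with $P=u_P^{-1}L$. In the canonical RFSA of $L$,*

- *$P$ is initial iff $v_P\in L$;*
- *$P$ is final iff $u_P\in L$;*
- *$(P,x,P')$ is a transition iff $u_Pxv_{P'}\in L$.*

**PROOF.** Take a biRFSA for $L$ and write $P=u^{-1}L$. The prime $P$ is the union of the right residuals $\mathsf{Post}_q$ with $u\in\mathsf{Pre}_q$, so it equals one of them. For this $q$, write $\mathsf{Pre}_q=Lv^{-1}$. Then $uv\in L$ and $(Lv^{-1})(u^{-1}L)=\mathsf{Pre}_q\,\mathsf{Post}_q\subseteq L$, so $[u,v]$ is characteristic. It remains so when we replace $u$, and then $v$, by the least word with the same residual. This gives $[u_P,v_P]$.

Since $v_P\in P$ and $(Lv_P^{-1})P\subseteq L$, every word $w$ satisfies
$$wP\subseteq L\iff wv_P\in L.$$
Taking $w=\varepsilon$ gives the first item. The same equivalence for $P'$, with $w=u_Px$, gives the third. The second follows from $P=u_P^{-1}L$. □

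## 5 Identification of $k$-characteristic biRFSA languages

**Definition 6** *A* $k$-refutation *of $[u,v]$ in a language $K$ is a pair of words $s,t$ with $sv\in K$, $ut\in K$, $st\notin K$ and $|st|\le|uv|+k$. A biRFSA language $L$ is* $k$-characteristic *if every non characteristic couple $[u,v]$ with $uv\in L$ has a $k$-refutation in $L$.*

**Proposition 7** ([7, Proposition 15]) *For each $k$, the $k$-characteristic biRFSA languages are identifiable in the limit from positive data.*

**PROOF.** For a language $K$ and $j\geq0$, define an automaton $B_j(K)$ as follows. Its states are the couples $[u,v]$ with $uv\in K$ and $|uv|\le j$ that have no $k$-refutation in $K$. Initial states, final states and transitions are given by the tests $v\in K$, $u\in K$ and $uxv'\in K$. This automaton depends only on the words of $K$ of length at most $2j+k+1$.

On input $S$, the learner returns the first $B_j(S)$ that accepts every word of $S$, or the empty automaton if there is none. The search is finite, since $B_j(S)$ stops changing when $j$ reaches the greatest length of a word of $S$.

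Let $L$ be $k$-characteristic. The states of $B_j(L)$ are then the characteristic couples with $|uv|\le j$. For such a couple, $wv\in L$ and $ut\in L$ imply $wt\in L$. Applying this along a path, with $t=xv'$, shows that $wv\in L$ whenever $w$ leads from an initial state to $[u,v]$. Applying it at a final state, with $t=\varepsilon$, shows that $B_j(L)$ accepts only words of $L$.

By Lemma 5, $B_j(L)$ contains a copy of the canonical RFSA when $j$ is large. Hence there is a least $i$ such that $B_i(L)$ recognizes $L$. As characteristic sample, take the words of $L$ of length at most $2i+k+1$ and, for each $j<i$, one word of $L$ rejected by $B_j(L)$. If $S\subseteq L$ contains this sample, then $B_j(S)=B_j(L)$ for all $j\le i$, and the learner returns $B_i(L)$. □

## 6 Polynomial identification of ordered biRFSA languages

**Definition 8** *A biRFSA language $L$ is* ordered *if all its representative couples $[u,v]$ satisfy $v=\min^R(u^{-1}L)$ and $u=\min(Lv^{-1})$.*

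We use these two minima to build an automaton from an arbitrary language.

**Definition 9** *Let $K$ be any language. For each word $w$ with $w^{-1}K\neq\emptyset$, put*
$$c_K(w)=[u,v],\qquad\text{where } v=\min{}^R(w^{-1}K)\ \text{ and }\ u=\min(Kv^{-1}).$$
*The automaton $A(K)$ is defined as follows.*

- *Its states are generated by two rules, applied whenever the values are defined: $c_K(\varepsilon)$ is a state, and if $[u,v]$ is a state, then so is $c_K(ux)$ for every letter $x$.*
- *A state $[u,v]$ is initial if $u=\varepsilon$ and final if $v=\varepsilon$.*
- *There is a transition $([u,v],x,[u',v'])$ if $uxv'\in K$.*

*The set $S_K\subseteq K$ consists of the word $uv$ of each state and the word $uxv'$ of each transition.*

The learner will return $A(S)$ on input $S$. The first lemma is all we need to know about samples, and it holds for every language.

**Lemma 10** *If $S_K\subseteq S\subseteq K$, then $A(S)=A(K)$.*

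**PROOF.** Let $w=\varepsilon$, or let $w=u_0x$ where $[u_0,v_0]$ is a state of $A(K)$. We claim that $c_S(w)=c_K(w)$.

If $w^{-1}K$ is empty, neither side is defined. Otherwise $c_K(w)=[u,v]$ is a state of $A(K)$, so $uv\in S$. We also have $wv\in S$: if $w=\varepsilon$ then $u=\varepsilon$, and if $w=u_0x$ then $wv$ is the word of a transition from $[u_0,v_0]$ to $[u,v]$. Thus
$$v\in w^{-1}S\subseteq w^{-1}K\qquad\text{and}\qquad u\in Sv^{-1}\subseteq Kv^{-1}.$$
Being least in the larger sets, $v$ and $u$ are least in the smaller ones. This proves the claim.

The rules therefore generate the same states from $S$ as from $K$, step by step. The transitions agree too, since a tested word $uxv'$ that lies in $K$ lies in $S_K$. □

The second lemma concerns the target alone.

**Lemma 11** *If $L$ is an ordered biRFSA language, then $P\mapsto[u_P,v_P]$ is an isomorphism from the canonical RFSA of $L$ onto $A(L)$. Moreover, the words $u_P$ form a prefix-closed set.*

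**PROOF.** As $L$ is ordered, each prime $P$ satisfies
$$v_P=\min{}^R(P)\qquad\text{and}\qquad u_P=\min(Lv_P^{-1}).\tag{1}$$

*Every state is some $[u_P,v_P]$.* The $<^R$-least word of a non empty residual $w^{-1}L$ lies in a prime $P\subseteq w^{-1}L$. It is then the least word of $P$, so $c_L(w)=[u_P,v_P]$ by (1).

*Every $[u_P,v_P]$ is a state.* Suppose that $u_P=wx$, and choose a prime $P'$ with $xv_P\in P'\subseteq w^{-1}L$. Then $wv_{P'}\in L$ and $u_{P'}xv_P\in L$. By (1), these give $u_{P'}\le w$ and $wx\le u_{P'}x$, so $w=u_{P'}$. Hence the words $u_P$ form a prefix-closed set. Since $c_L(u_P)=[u_P,v_P]$ by (1), the rules generate all these couples, one letter at a time.

The map is injective because $P=u_P^{-1}L$. By (1), $v_P\in L$ iff $u_P=\varepsilon$, and $u_P\in L$ iff $v_P=\varepsilon$. Lemma 5 now shows that initial states, final states and transitions correspond. □

The main theorem of [7] follows. We bound the lengths of the words in the sample as well as their number, so the sample is also polynomial when measured by total length, as in [6].

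**Proposition 12** *There is a polynomial time algorithm $M$ which identifies the ordered biRFSA languages in the limit from positive data and builds the canonical RFSA of its target. If this automaton has $n$ states and $m\le|\Sigma|n^2$ transitions, the characteristic sample has at most $n+m$ words, each of length less than $2n$.*

**PROOF.** Put $M(S)=A(S)$. Let $L$ be an ordered biRFSA language and let $S_L\subseteq S\subseteq L$. Then $M(S)=A(L)$ by Lemma 10, and this is the canonical RFSA of $L$ by Lemma 11.

For any finite $S$, each state of $A(S)$ is a factorization of a word of $S$. So there are at most $N=\sum_{w\in S}(|w|+1)$ states. Generating them takes at most $1+|\Sigma|N$ evaluations of $c_S$, each made by two scans of $S$. The transitions take at most $|\Sigma|N^2$ membership tests. Thus $M$ runs in polynomial time.

By definition, $S_L$ has at most $n+m$ words. The words $u_P$ form a prefix-closed set. The words $v_P$ form a suffix-closed set: if $v_P=xt$, then $t=\min^R((u_Px)^{-1}L)$, which is the second component of the state $c_L(u_Px)$. Both sets have at most $n$ elements, so their words have length at most $n-1$. Hence the words of $S_L$ have length at most $2n-1$. □

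**Example 13** *Let $\Sigma=\{a,b\}$ with $a<b$, and let $L=\Sigma^4$. The states of $A(L)$ are the couples $[a^i,a^{4-i}]$, and $S_L$ is the set of words of length four with at most one $b$. In [7, Example 26], the sample $S=S_L\cup\{b^4\}$ produces the false candidate $[b^2,b^2]$. On this sample, our algorithm computes $c_S(\varepsilon)=[\varepsilon,a^4]$ and then*
$$c_S(a^ia)=c_S(a^ib)=[a^{i+1},a^{3-i}]\qquad(0\le i\le3).$$
*As $c_S(a^5)$ and $c_S(a^4b)$ are undefined, it stops with the five correct states. The false couple is never generated.*

## 7 Conclusion and Prospects

The main theorem of [7] has been reduced to two independent facts. The automaton $A(L)$ is determined by the words of its own states and transitions, and it is the canonical RFSA when $L$ is an ordered biRFSA language.

The first fact has other uses. Since $c_L(w)$ depends only on $w^{-1}L$, the set $S_L$ is finite for every regular language $L$. By Lemma 10, the algorithm $M$ therefore converges on every regular target, although its limit $A(L)$ need not recognize $L$.

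This applies to the *weakly ordered* biRFSA languages, those which are ordered for at least one order of the alphabet, whose study is proposed in [7, Section 7]. Given $S$, compute $A(S)$ for each order of $\Sigma$ and discard the automata that reject a word of $S$. Return a remaining automaton whose language is minimal for inclusion, or the empty automaton if none remains. For a weakly ordered target $L$, take as sample the union of the sets $S_L$ over all orders, together with one word of $L$ rejected by $A(L)$ for each order where such a word exists. Once $S\subseteq L$ contains this sample, every remaining automaton accepts all of $L$, and one of them recognizes exactly $L$. So the weakly ordered biRFSA languages are identifiable in the limit from positive data. This argument gives no polynomial bound on time or data, and we leave that question open.
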